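# Verifying Data Attribution with One Training Run on Logarithmically Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Data attribution scores are expensive to compute, and the parties who depend on them, such as sellers of training data, usually cannot recompute them. Karchmer, Pawelczyk and Neel (2025) showed that an untrusted *Prover* can certify a linear datamodel to a *Verifier* who retrains $O(1/\varepsilon^2)$ times. Each retraining uses a constant fraction of the $N$ examples, so the Verifier must still be able to train at full scale.

We remove this requirement for *analytic* learners, a class that includes ridge regression and bounded-horizon SGD on networks with analytic activations. Our Verifier calls the training algorithm **once**, as a black box, on **$O(\log(1/\varepsilon))$ synthetic examples**, with polylogarithmically many bits of precision. Together with $\tilde O(N)$ arithmetic operations, this certifies an $\varepsilon$-optimal datamodel, or all $N$ Shapley values to within $\varepsilon$ each. Soundness holds against unbounded Provers. The honest Prover's number of runs is within a polylogarithmic factor of ordinary Monte Carlo estimation. The same single run can certify any batch of retrainings, and for this task and for Shapley values the number of examples is optimal, including the leading constant. The main technical step is to show that analytic training is downward self-reducible in the size of the dataset.

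## 1 Introduction

Training data attribution asks how much each example contributed to the behavior of a model. Datamodels (Ilyas et al., 2022) and Data Shapley (Ghorbani and Zou, 2019) answer by retraining on many subsets of the data. If the resulting scores set payments, the developer who computes them has a reason to misreport them, and the sellers have a reason to check.

Karchmer, Pawelczyk and Neel (2025) formalized this check as PAC verification (Goldwasser et al., 2021). Their Verifier delegates the residual estimator of Saunshi et al. (2022) to the Prover and spot-checks the answers. It retrains $O(\varepsilon^{-2}\log(1/\delta))$ times, a number that does not depend on the dataset size $N$.

**Computational Cost.** As those authors note, the cost of each retraining may itself grow with $N$. Their Verifier processes on the order of $N/\varepsilon^2$ examples in total, and an individual seller may be unable to afford even one of its runs. Reducing the number of runs does not help such a seller. We therefore ask:

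> *Can attributions for a large dataset be verified by someone who can only train on a tiny one?*

**The Result, in Brief.** They can, if the output of training depends analytically on the examples and their weights. The Verifier mixes the $N$ examples into $O(\log(1/\varepsilon))$ synthetic ones and trains on these once. It never evaluates the model or a gradient outside that run.

**Training on a Sample Fails.** A natural attempt is to train on a small random sample of the data. This cannot detect a lie about one seller, whose example will almost never be sampled. We prove that a Verifier confined to real examples can need $\Omega(1/\varepsilon)$ of them. In our protocol every real example contributes to the mixture.

**A Guarantee for Each Seller.** A typical Shapley value has size about $1/N$, so constant accuracy says little about an individual payment. A logarithmic dependence on $1/\varepsilon$ lets us take $\varepsilon=\gamma/N$. One run on $O(\log(N/\gamma))$ examples then certifies that the total error over all payments is at most $\gamma$.

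### 1.1 Our Contributions

**Conceptual contribution.** We measure the Verifier by the number of examples on which it trains. We show that this number can be made independent of $N$, and we determine it (Theorems 1 and 2).

Earlier black-box protocols reduce the number of oracle calls and leave the size of each call unchanged. Gur et al. (2024) verify learning with $O(1/\varepsilon)$ labeled examples, each of which would be a full retraining here. Chen, Kalai and Xi (2026) give a computationally sound protocol with one query to a low-degree oracle over a finite field. Bitan et al. (2025) and Holland and Xue (2026) study sum-check for real and complex polynomials at finite precision. In these last three works the final query assigns a value to every variable of the oracle.

**Technical contributions.** There are two steps.

- *Shrinking.* A polynomial surrogate for training on $n$ examples is an exact linear combination of a few of its values on shorter datasets. This needs no symmetry among the examples, so it applies to order-dependent algorithms such as SGD.
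- *Zooming.* The surrogate is too inaccurate to be used directly in sum-check. We first move the Prover's claim close to the empty dataset, where the approximation error vanishes faster than a lie can.

We alternate shrinking with sum-check, following the protocol for the permanent of Lund et al. (1992). Goldreich and Rothblum (2018) use related reductions for counting cliques. Approximating a function by its Taylor coefficients at a trivial instance is Barvinok's (2016) method, and Bouland et al. (2019) use Taylor truncation and extrapolation in a worst-case to average-case reduction. Following the size of a lie through sum-check is the approach of Bitan et al. (2025). Our synthetic examples are rescaled convex combinations, as in mixup (Zhang et al., 2018).

**Scope.** Karchmer et al. allow any bounded output function and use two messages. We need analyticity, synthetic examples, high precision and polylogarithmically many rounds. Theorem 2 shows that the first three cannot be dropped. The analyticity constant of a deep network can be enormous, so for such models our result is asymptotic, and we make no claim of practicality.

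## 2 Formal Verification Framework and Main Theorem

**Learners.** Let $\mathcal Z$ and $\mathcal U$ be convex subsets of Euclidean spaces, each containing the origin. An *input of length $n$* is
$$X=\big(u;(w_1,z_1),\dots,(w_n,z_n)\big),\qquad u\in\mathcal U,\quad z_i\in\mathcal Z,\quad w_i\ge0,\quad \textstyle\sum_i w_i\le1 .$$
Here $z_i$ is a labeled example, $w_i$ is its weight, and $u$ is a context such as a test point. These inputs form a convex set $\mathcal K_n$. Scalar multiples and convex combinations are taken in all coordinates. A *learner* is a function $F:\bigcup_n\mathcal K_n\to\mathbb R$, the model output after training on $X$.

**Definition 1 (Analytic learner).** Let $\kappa\ge1$ and $\rho=e^{-1/\kappa}$. A *path* is a holomorphic function $\psi$ on the unit disc with $\psi(0)=0$, $\psi(\rho)=1$ and $\psi([0,\rho])\subseteq[0,1]$. A learner $F$ is *$\kappa$-analytic*, with a path $\psi$ known to both parties, if:

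1. Deleting an example of weight zero does not change $F$.
2. On each $\mathcal K_n$, the function $F$ agrees near the origin with a convergent power series.
3. For each $X$, the function $s\mapsto F(\psi(s)X)$ on $[0,\rho]$ extends to a holomorphic function $g_X$ on the unit disc, with $|g_X|\le1$.

A bound $K$ in place of $1$ is handled by rescaling $F$ and the accuracy. Appendix D verifies the definition for SGD, with $\kappa$ and $K$ independent of $N$ and of the number of steps. It also treats ridge regression with penalty $\lambda$, where $\kappa,K=O(1/\lambda)$.

**Shared resources.** Both parties hold the data and have black-box access to $F$. A *run with precision $b$* returns any number within $2^{-b}$ of $F(X)$. An *operation* is an arithmetic operation on numbers, or an addition or rescaling of example or context vectors.

**Attributions.** Fix $u,z_1,\dots,z_N$. For $x\in\{0,1\}^N$, let $X_x$ have weights $x_i/N$, and put $f(x)=F(X_x)$. Let $\mathcal B_p$ be the product distribution with mean $p$, and define
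$$\phi^p_0(f)=\mathbb E_{\mathcal B_p}f,\qquad \phi^p_i(f)=\mathbb E_{\mathcal B_p}\big[f(x^{i\to1})-f(x^{i\to0})\big],\qquad \phi^\mu=\int_0^1\phi^p\,d\mu(p).$$
Here $\mu$ is a probability measure with known moments. The numbers $\phi^\mu_1,\dots,\phi^\mu_N$ form a *semivalue* (Dubey et al., 1981). Uniform $\mu$ gives the Shapley value (Owen, 1972). Point masses at $1/2$ and $1$ give the Banzhaf and leave-one-out values.

A *datamodel* is an affine predictor $a_0+\sum_i a_i(x_i-p)$. By orthogonality, its mean squared error under $\mathcal B_p$ exceeds the optimum by
$$\mathrm{err}(a)=(a_0-\phi_0^p)^2+p(1-p)\sum_{i\ge1}(a_i-\phi_i^p)^2 .$$

### 2.1 The Protocol Guarantees

**Definition 2 (adapted from Goldwasser et al., 2021).** After the interaction, the Verifier aborts or outputs an answer. The protocol *certifies* a target to a given accuracy, with error $\delta$, if the following hold.

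- **Completeness.** With the honest Prover, the Verifier outputs an accurate answer with probability at least $1-\delta$.
- **Soundness.** With any Prover, however powerful, it outputs an inaccurate answer with probability at most $\delta$.

### 2.2 Main Theorem

**Theorem 1 (Main Protocol Theorem).** *Let $F$ be $\kappa$-analytic, $\varepsilon\in(0,1/16]$ and $\delta\in(0,1/2)$. Each target below is certified, with error $\delta$, by a public-coin protocol in which the Verifier makes one run, on at most $d$ examples.*

| Target | $d$ | Prover runs | Verifier operations |
|---|---|---|---|
| (a) $F(X_1),\dots,F(X_M)$ for any $X_j\in\mathcal K_N$, each within $\varepsilon$ | $\lfloor\kappa\ln(2/\varepsilon)\rfloor$ | $\tilde O(M)$ | $\tilde O(MN)$ |
| (b) A datamodel with $\mathrm{err}\le\varepsilon$, for any $p$ | $\lfloor\kappa\ln(2/\sqrt\varepsilon)\rfloor$ | $\tilde O(N/\varepsilon)$ | $\tilde O(N)$ |
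| (c) All $N$ entries of any semivalue, each within $\varepsilon$ | $\lfloor\kappa\ln(4/\varepsilon)\rfloor$ | $\tilde O(1/\varepsilon^2)$ | $\tilde O(N)$ |

*The number of rounds and the precision $b$ are $\tilde O(1)$. Here $\tilde O$ hides a fixed polynomial in $d$ and $\log(N/\delta)$, and in case (a) also in $\log M$.*

The Prover's counts include computing the attributions. Case (a) also covers nonlinear and adaptive methods that tolerate arbitrary errors of size $\varepsilon$ in their retrainings. The Verifier picks the method's coins, and the Prover supplies the results of its retrainings. The Verifier then certifies these retrainings to accuracy $\varepsilon/3$ and compares, with tolerance $2\varepsilon/3$. Since the inputs may have different contexts, one run also serves any number of test points.

**Theorem 2 (Optimality).** *Let $\delta=1/3$ and let $\varepsilon$ be sufficiently small.*

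1. *Let $N=d^2$. Suppose a protocol is correct for all $\kappa$-analytic learners, and its Verifier makes any number of exact runs, each on at most $n$ examples. Then $n\ge d-3\kappa-1$ for target (a), and $n\ge d-O(\kappa\log d)$ for Shapley values. For target (b) with fixed $p>0$, we have $n=\Omega(\log(1/\varepsilon))$.*
2. *For target (c), in the worst case over datasets, the Verifier needs $\Omega(1/\varepsilon)$ examples in total if it may only reweight real examples. The same bound holds with synthetic examples if the learner is only $C^\infty$.*
3. *For target (c), a Verifier that uses at most $\varepsilon^{-1/4}$ examples in total needs precision $b=\Omega(\kappa\log^2(1/\varepsilon))$ in the worst case.*

## 3 A Downward Self-Reduction for Training

Fix $d\ge2$ and write $k=d+1$. Call a function on $\bigcup_n\mathcal K_n$ a *polynomial learner* if it has two properties. It is unchanged by deleting examples of weight zero, and it agrees on each $\mathcal K_n$ with a polynomial of degree at most $d$.

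**Lemma 1 (Surrogate).** *Write $g_X(s)=\sum_l c_l(X)s^l$. Then $|c_l|\le1$ for all $l$, and $c_0,\dots,c_d$ are polynomial learners. Put $\omega_l=\rho^l-\rho^{2k-l}\in[0,1]$ for $l\le d$. Then*
$$P=\sum_{l\le d}\omega_lc_l\quad\text{satisfies}\quad |F-P|\le\rho^{k}.$$

The multipliers $\omega_l$ are classical (Babenko, 1958).

*Proof.* Cauchy's estimate gives $|c_l|\le1$. Let $\sum_jF_j$ be the homogeneous expansion of $F$ at the origin of $\mathcal K_n$. For small $s$ we have $g_X(s)=\sum_j\psi(s)^jF_j(X)$. Since $\psi(0)=0$, the coefficient $c_l$ is a fixed linear combination of $F_0,\dots,F_l$. Deleting an example of weight zero changes neither $g_X$ nor its coefficients.

Finally, $F(X)=g_X(\rho)$, so
$$F(X)-P(X)=\rho^k\sum_{l\ge0}\rho^{|l-k|}c_l(X)=\rho^k\lim_{r\uparrow1}\int_0^{2\pi}g_X(re^{i\vartheta})\,e^{-ik\vartheta}\sum_{j\in\mathbb Z}\rho^{|j|}e^{ij\vartheta}\,\frac{d\vartheta}{2\pi}.$$
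The last sum is the Poisson kernel, which is nonnegative and has mean one. $\square$

**Lemma 2 (Shrinking).** *Let $X\in\mathcal K_n$ with $n\ge k$, and let $h=\lfloor n/k\rfloor$. There are explicit inputs $Y_1,\dots,Y_{k^2}\in\mathcal K_{n-h}$ and numbers $\beta_j$ with $\sum_j|\beta_j|\le W:=64^k$, such that every polynomial learner $G$ satisfies*
$$G(X)=\sum_j\beta_jG(Y_j).$$

*Proof.* Put $s_a=k+a$ for $a\in[k]$. Every polynomial $q$ of degree at most $d$ satisfies
$$q(0)=\sum_a\gamma_aq(s_a),\qquad \gamma_a=\prod_{a'\ne a}\frac{k+a'}{a'-a}. \tag{1}$$
Moreover,
$$\sum_a|\gamma_a|\le\frac{(2k)!}{(k+1)!}\sum_a\frac1{(a-1)!\,(k-a)!}=\binom{2k}{k-1}2^{k-1}\le8^k .$$

Choose $k$ disjoint blocks of $h$ examples. For $v\in\mathbb R^k$, let $X[v]$ be obtained by multiplying the weights in block $l$ by $v_l$. There is a polynomial $\Gamma$ of degree at most $d$ with $\Gamma(v)=G(X[v])$ on $[0,1]^k$.

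Apply (1) to $\Gamma$ on the line $s\mapsto(1-s/s_l)_{l\in[k]}$. This gives
$$G(X)=\sum_a\gamma_a\Gamma(v^a),\qquad v^a_l=1-s_a/s_l .$$
The $a$-th coordinate of $v^a$ is zero, but other coordinates may be negative. To repair this, apply (1) again, on the line through $v^a$ given by
$$v_a(s)=0,\qquad v_l(s)=1-\frac{s_a}{s_l}\Big(1-\frac s{2k}\Big)\quad(l\ne a).$$
Let $v^{a,a'}$ be its point at $s=s_{a'}$. Since $s_a/s_l<2$ and $0\le1-s_{a'}/(2k)<1/2$, this point lies in $[0,1]^k$. Hence
$$G(X)=\sum_{a,a'}\gamma_a\gamma_{a'}\,G(X[v^{a,a'}]).$$
Block $a$ has weight zero in $X[v^{a,a'}]$. Deleting it gives the required input of length $n-h$. $\square$

The inputs $Y_j$ omit different blocks, but they all have the same length. Sum-check can therefore turn a claim about $\sum_j\beta_jG(Y_j)$ into a claim about one random convex combination of them. Repeating this $O(d\log N)$ times leaves at most $d$ examples.

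**Motivation for Zooming.** Applying this plan to $G=P$ fails. The Verifier can evaluate $F$, which differs from $P$ by up to $e^{-k/\kappa}$. But a cheating Prover can shrink its lie by a factor $2^{\Omega(d)}$ in every round, for example by using the error polynomial $t^d$. The lie ends up smaller than the approximation error, whatever $d$ we choose.

Instead we work at a tiny scale $\sigma$. A lie about $P$ is a lie about one of $c_0,\dots,c_d$, so it has order at least $\sigma^d$ at that scale. The truncation error has order $\sigma^{d+1}$. The spare factor of $\sigma$ can absorb the losses of all rounds, because those losses do not depend on $\sigma$.

## 4 The Interactive Protocol

All three targets reduce to certifying a weighted sum. Let $M=2^m$, and let inputs $X_j\in\mathcal K_N$ and vectors $\beta_j\in\mathbb R^Z$ be indexed by $j\in\{0,1\}^m$. Write $X(t)$ and $\beta(t)$ for their multilinear extensions. For $t\in[0,1]^m$, the input $X(t)$ is a convex combination of the $X_j$, so it lies in $\mathcal K_N$.

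The protocol has three phases, given in full in Appendix B.

- **Zoom.** The Prover claims the first $d+1$ Taylor coefficients of the sum. These fix the Verifier's answer. The Verifier picks a random tiny scale.
- **Mix and shrink.** The parties alternate sum-check with Lemma 2 until one claim remains, about at most $d$ examples.
- **Train.** The Verifier tests that claim with one run.

**Theorem 3 (Certifying a sum).** *Let $d\ge2$ and $\eta,\delta\in(0,1/2)$. Suppose that $\sum_j|\beta_{j,i}|\le1$ for each coordinate $i$. Algorithm 1 certifies*
$$y^*=\sum_j\beta_jP(X_j)$$
*to within $\eta$ in each coordinate, with perfect completeness and soundness error $\delta$. Its costs are as follows.*

- *The Verifier makes one run, on at most $d$ examples. It evaluates $X(\cdot)$ and $\beta(\cdot)$ at one point and performs $O(Zd(m+1)+d^3N)$ further operations.*
- *The Prover makes $O(Md+d^4\log N)$ runs.*
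- *There are $O(1+m+d\log d\log N)$ rounds, and*
$$b=O\big(d\log(1/\eta)+d^2\log(M/\delta)+d^3\log d\log N\big).$$

### 4.1 Proof Sketch of Main Theorem

**Completeness.** The honest Prover interpolates its messages from runs at scale $\sigma$. Its errors have order $\sigma^{d+1}$, below the Verifier's tolerance.

**Soundness.** An inaccurate answer forces an initial lie of order $\eta\sigma^d$. With high probability, the remaining rounds shrink the lie by at most a factor independent of $\sigma$. The final run then exposes it.

**Efficiency.** The dataset length falls geometrically. For targets (b) and (c) we sample subsets with a pairwise independent hash whose multilinear extension is easy to evaluate, so the Verifier never lists the subsets.

## References

Babenko, K. I. (1958). Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 22.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions.* Springer.

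Bitan, D., DeStefano, Z., Goldwasser, S., Ishai, Y., Kalai, Y. T., and Thaler, J. (2025). Sum-check protocol for approximate computations. ePrint 2025/2152.

Bouland, A., Fefferman, B., Nirkhe, C., and Vazirani, U. (2019). On the complexity and verification of quantum random circuit sampling. *Nature Physics* 15.

Chen, L., Kalai, Y. T., and Xi, Z. (2026). How to avoid debate: Scalable AI safety via doubly-efficient interactive proofs. arXiv:2607.03561.

Dubey, P., Neyman, A., and Weber, R. J. (1981). Value theory without efficiency. *Math. Oper. Res.* 6.

Ghorbani, A. and Zou, J. (2019). Data Shapley: Equitable valuation of data for machine learning. *ICML.*

Goldreich, O. and Rothblum, G. N. (2018). Counting $t$-cliques: Worst-case to average-case reductions and direct interactive proof systems. *FOCS.*

Goldwasser, S., Kalai, Y. T., and Rothblum, G. N. (2015). Delegating computation: Interactive proofs for muggles. *J. ACM* 62.

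Goldwasser, S., Rothblum, G. N., Shafer, J., and Yehudayoff, A. (2021). Interactive proofs for verifying machine learning. *ITCS.*

Gur, T., Jahanara, M. M., Khodabandeh, M. M., Rajgopal, N., Salamatian, B., and Shinkar, I. (2024). On the power of interactive proofs for learning. arXiv:2404.08158.

Holland, R. and Xue, J. (2026). Precision and query complexity in approximate verification. arXiv:2612.29891.

Ilyas, A., Park, S. M., Engstrom, L., Leclerc, G., and Madry, A. (2022). Datamodels: Predicting predictions from training data. *ICML.*

Karchmer, A., Pawelczyk, M., and Neel, S. (2025). Efficiently verifiable proofs of data attribution. arXiv:2508.10866.

Liu, H. and Sharma, P. (2026). Training witnesses: Trusting the training without trusting the trainer. arXiv:2609.33915.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM* 39.

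Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

Saunshi, N., Gupta, A., Braverman, M., and Arora, S. (2022). Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072.

Wang, Z., Ma, P., Xue, Z., Zhou, Y., Zhang, Q., Zhang, X., and Wang, S. (2026). ZK-Value: A practical zero-knowledge system for verifiable data valuation. arXiv:2605.03581.

Zhang, H., Cisse, M., Dauphin, Y. N., and Lopez-Paz, D. (2018). mixup: Beyond empirical risk minimization. *ICLR.*

## A Preliminaries

For a vector, $\|\cdot\|$ denotes the maximum norm. For a scalar or vector polynomial, $\|q\|=\max_{t\in[0,1]}\|q(t)\|$. We use three standard facts about a real polynomial $q$ of degree at most $n$.

**(F1)** The absolute values of its coefficients sum to at most $6^{n+1}\|q\|$. Indeed, its coefficients in the Chebyshev basis $T_l(2t-1)$ are at most $2\|q\|$ in absolute value. The absolute coefficients of $T_l(2t-1)$ sum to $T_l(3)\le6^l$.

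**(F2)** For $n\ge1$, $\|q\|\le2^n\max_{0\le j\le n}|q(j/n)|$. Indeed, the $j$-th Lagrange basis polynomial is at most $\binom nj$ in absolute value on $[0,1]$.

**(F3)** $\|q'\|\le2n^2\|q\|$. This is the Markov brothers' inequality.

The next lemma is a Remez-type inequality, stated as a moment bound so that it can be multiplied over rounds.

**Lemma 3.** *Let $q\ne0$ have degree at most $k$. Divide $[0,1]$ into $Q_0$ equal cells, and let $t$ be the midpoint of a uniformly random cell. There is a set of at most $k$ bad midpoints, depending on $q$, such that*
$$\mathbb E\big[L\cdot\mathbf 1\{t\text{ is not bad}\}\big]\le5,\qquad L=\big(\|q\|/|q(t)|\big)^{1/(2k)}\ge1 .$$

*Proof.* Let $\zeta_i$ be the roots of $q$, and let $a_i=\operatorname{Re}\zeta_i$. Call $t$ bad if $|t-a_i|<1/(2Q_0)$ for some $i$. Each root makes at most one midpoint bad.

For $s\in[0,1]$ we have $|s-\zeta_i|\le|t-\zeta_i|+1$. Therefore $\|q\|/|q(t)|\le\prod_i(1+|t-a_i|^{-1})$. Padding the product to $k$ factors with ones and applying the AM–GM inequality gives
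$$L\le1+\frac1k\sum_i|t-a_i|^{-1/2}.$$
If $t$ is not bad, every $s$ in its cell has $|s-a_i|\le2|t-a_i|$. So the expectation of $|t-a_i|^{-1/2}$, restricted to such $t$, is at most $\sqrt2\int_0^1|s-a_i|^{-1/2}ds\le4$. $\square$

## B Our Full Protocol

**Parameters.** Let $S$ be the number of steps $n\mapsto n-\lfloor n/k\rfloor$ needed to bring $N$ below $k$. Each step multiplies the length by at most $1-1/(2k)$. Hence $S\le2k\ln N$, and the lengths sum to at most $2kN$. Set
$$R=1+m+S\lceil2\log_2k\rceil,\qquad A=2\cdot5^R/\delta,\qquad \Lambda=(6W)^RA^{2k}.$$
Let $\sigma$ be the largest power of $1/2$ that is at most $\eta/(36\cdot12^kW\Lambda)$, and set
$$e_0=\eta\sigma^d6^{-k},\qquad \tau=e_0/(4\Lambda),\qquad 2^{-b}=\sigma^k .$$
A *challenge* is a fresh random midpoint as in Lemma 3, with $Q_0=\lceil2Rk/\delta\rceil$, which the Verifier announces. There are $R$ challenges in total. The Verifier aborts on any failed check or malformed message.

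**Algorithm 1.**

1. **Zoom.** The Prover sends a vector polynomial $q$ of degree at most $d$, claimed to be
$$q^*(t)=\sum_j\beta_j\sum_{l\le d}c_l(X_j)(\sigma t)^l .$$
The Verifier records $y=\sum_{l\le d}\omega_l\sigma^{-l}q_l$, where $q_l$ is the coefficient of $t^l$. It draws a challenge $t_0$ and sets $v=q(t_0)$. All later claims concern the polynomial learner
$$G=\sum_{l\le d}(\sigma t_0)^lc_l .$$
2. **Mix.** Set $(X,v)\leftarrow\mathrm{SumCheck}((X_j),(\beta_j),v)$.
3. **Shrink.** While $X$ has at least $k$ examples, do the following. Compute $(Y_j),(\beta_j)$ from Lemma 2, and pad to a power of two with copies of $Y_1$ of coefficient zero. Set $(X,v)\leftarrow\mathrm{SumCheck}((Y_j),(\beta_j),v)$.
4. **Train.** The Verifier runs the learner on $\psi(\sigma t_0)X$. It checks that the result is within $\tau$ of $v$, and outputs $y$.

**SumCheck$((X_j),(\beta_j),v)$**, for indices $j\in\{0,1\}^r$. The value $v$ is claimed to be $\sum_j\beta_jG(X_j)$.

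1. For $l=1,\dots,r$, the Prover sends a polynomial $q$ of degree at most $k$, claimed to be
$$q^*(t)=\sum_{j\in\{0,1\}^{r-l}}\beta(t_1,\dots,t_{l-1},t,j)\;G\big(X(t_1,\dots,t_{l-1},t,j)\big).$$
The Verifier checks that $\|q(0)+q(1)-v\|\le\tau$, draws a challenge $t_l$, and sets $v=q(t_l)$.
2. Let $\mathbf t=(t_1,\dots,t_r)$. The Prover sends a number $v'$, claimed to be $G(X(\mathbf t))$. The Verifier makes the *closing check* $\|v-\beta(\mathbf t)v'\|\le\tau$ and returns $(X(\mathbf t),v')$.

## C Proof of Main Theorem

Sections C.1–C.3 prove Theorem 3, and Section C.4 deduces Theorem 1.

We have $\sigma\le1/36<\rho$ and $|c_l|\le1$. So for $t\in[0,1]$, a run on $\psi(\sigma t)X$ returns
$$\sum_{l\le d}c_l(X)(\sigma t)^l\quad\text{up to an error of at most}\quad 2\sigma^k+2^{-b}=3\sigma^k=:\xi. \tag{2}$$
In particular, one run evaluates $G$ to within $\xi$. The choice of $\sigma$ ensures that
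$$3\cdot2^kW\xi\le\tau. \tag{3}$$
In Step 1, the message $q=q^*$ would give $y=y^*$. By (F1), an arbitrary message gives
$$\|y-y^*\|\le\sigma^{-d}6^k\|q-q^*\|=\frac{\eta}{e_0}\|q-q^*\|. \tag{4}$$

### C.1 Completeness

The honest Prover estimates each $q^*$ at equally spaced nodes, with one run per term and node, and interpolates. It obtains each $v'$ from one run.

Fixing variables of a multilinear extension in $[0,1]$ takes convex combinations. So in each coordinate, the coefficients $\beta(\cdot)$ appearing in $q^*(t)$ have absolute sum at most $W$. By (2) and (F2), every polynomial message satisfies $\|q-q^*\|\le2^kW\xi$, and every $v'$ is within $\xi$ of its true value.

The true values satisfy all checks exactly. Hence each checked discrepancy is at most $3\cdot2^kW\xi$, which is at most $\tau$ by (3). The Verifier never aborts. Finally, $2^kW\xi\le e_0$, so (4) gives $\|y-y^*\|\le\eta$.

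### C.2 Soundness

We may assume that the Prover is deterministic. Its first message fixes $y$. Suppose that $\|y-y^*\|>\eta$. By (4), this message has $\|q-q^*\|>e_0$.

Before challenge $i$, choose a coordinate of the current error polynomial $q-q^*$ of largest norm. Let $L_i$ be the quantity of Lemma 3 for that coordinate. If the polynomial is zero, or the Verifier has already aborted, use the constant polynomial $1$.

This polynomial is determined before the challenge is drawn. Successive conditioning therefore gives
$$\mathbb E\prod_{i=1}^RL_i\,\mathbf 1\{\text{challenge }i\text{ is not bad}\}\le5^R .$$
Some challenge is bad with probability at most $Rk/Q_0\le\delta/2$. By Markov's inequality, with probability at least $1-\delta$ no challenge is bad and $\prod_iL_i\le A$. We show that the Verifier aborts on this event.

Suppose that all checks before Step 4 pass. Let $e$ be the distance from the current claim $v$ to its true value. After the first challenge, $e\ge e_0L_1^{-2k}$. As long as $e\ge4\tau$, the later steps affect $e$ as follows.

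- *A sum-check round.* The true value is $q^*(0)+q^*(1)$. Passing the check forces $\|q-q^*\|\ge(e-\tau)/2\ge e/3$. After challenge $i$, the error is at least $e/(3L_i^{2k})$.
- *A closing check.* Passing forces $\|\beta(\mathbf t)\|\cdot|v'-G(X(\mathbf t))|\ge e-\tau$. Since $\|\beta(\mathbf t)\|\le W$, the new error is at least $e/(2W)$.
- *An application of Lemma 2.* The identity is exact, so $e$ is unchanged.

There are $R$ challenges and $S+1\le R$ closing checks. Each loss factor is at least $1$, and their product is at most $(6W)^RA^{2k}=\Lambda$. By induction, $e\ge e_0/\Lambda=4\tau$ throughout.

In Step 4 we thus have $|v-G(X)|\ge4\tau$. The Verifier's run is within $\xi\le\tau$ of $G(X)$, so the last check fails.

### C.3 Efficiency

The loop ends with at most $k-1=d$ examples. Steps 1 and 2 cost the Verifier $O(Zd(m+1))$ operations and one evaluation of the extensions. An iteration of Step 3 at length $n$ costs $O(k^2n)$ operations, for a total of $O(k^3N)$. The coefficients used to mix the data are rationals with $\mathrm{poly}(k,R,\log(1/\delta))$ bits.

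The Prover makes $O(kM)$ runs in Steps 1 and 2, and $O(k^3)$ in each of the $S$ iterations. There are $O(R)$ rounds, and
$$b=k\log_2(1/\sigma)=O\big(k\log(1/\eta)+k^2R+k^2\log(1/\delta)\big).$$
This proves Theorem 3. $\square$

### C.4 From Sums to Attributions

**Target (a).** Pad $M$ to a power of two, let $\beta_j$ be the $j$-th standard basis vector, and take $\eta=\varepsilon/2$. The choice of $d$ gives $\rho^k\le\varepsilon/2$, so Lemma 1 and Theorem 3 prove the claim.

For the other targets, put $\bar f(x)=P(X_x)$. This is a polynomial of degree at most $d$ in $x$. On $\{0,1\}^N$ it satisfies $|\bar f-f|\le\rho^k$ and $|\bar f|\le2$.

**Lemma 4.** *For $\alpha\in(0,1/2)$, the vector $\phi^\mu(\bar f)\in\mathbb R^{N+1}$ can be certified to within $\alpha$ in each coordinate, with one Verifier run on at most $d$ examples. The Prover makes $\tilde O(\alpha^{-2})$ runs, the Verifier performs $\tilde O(N)$ operations, and the rounds and precision are $\tilde O(1)$. Here $\tilde O$ also hides powers of $\log(1/\alpha)$.*

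*Proof.* *Quadrature.* Let $Q=4d^2$ and $\Pi=\{1/Q,\dots,(Q-1)/Q\}$. Every point of $[0,1]$ is within $1/Q$ of $\Pi$. By (F3), $\|q\|\le2\max_\Pi|q|$ whenever $\deg q\le d$.

By linear programming duality, there are weights $\nu_p$ with $\sum_p|\nu_p|\le2$ such that $\int q\,d\mu=\sum_{p\in\Pi}\nu_pq(p)$ for all such $q$. They depend only on $\mu$ and $d$. Each $\phi^p_i(\bar f)$ is a polynomial in $p$ of degree at most $d$, so
$$\phi^\mu(\bar f)=\sum_{p\in\Pi}\nu_p\,\phi^p(\bar f). \tag{5}$$

*Sampling.* Put $\eta=\alpha/(8Q)$, and let $r$ be the least integer with $2^r\ge16/\eta^2$. For $p\in\Pi$, the Verifier announces independent uniform $h_{i,l}\in\mathbb Z_Q$, for $i\in[N]$ and $0\le l\le r$. For $j\in\{0,1\}^r$, define
$$x_i(j)=\mathbf 1\Big\{\Big(h_{i,0}+\sum_{l=1}^rj_lh_{i,l}\Big)\bmod Q<pQ\Big\}.$$
The vectors $x(j)$ are pairwise independent, and each has law $\mathcal B_p$. Consider
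$$2^{-r}\sum_j\big(1,\;x_1(j)-p,\;\dots,\;x_N(j)-p\big)\,\bar f(x(j)). \tag{6}$$
Coordinate $0$ has mean $\phi_0^p(\bar f)$, and coordinate $i\ge1$ has mean $p(1-p)\phi_i^p(\bar f)$. Each has variance at most $4\cdot2^{-r}$, so it is within $\eta$ of its mean with probability at least $3/4$.

Take $J=O(\log(NQ/\delta))$ independent copies for each $p\in\Pi$. With probability at least $1-\delta/2$, a majority of the copies are $\eta$-accurate for every $p$ and every coordinate.

*Certification.* Concatenate the $(Q-1)J$ vectors (6) into one sum. Extra index bits select the copy, and unused indices get coefficient zero. In each output coordinate the absolute coefficients sum to at most $1$. Apply Theorem 3 with accuracy $\eta$ and error $\delta/2$.

The medians of the certified copies are within $2\eta$ of the means. Divide coordinates $i\ge1$ by $p(1-p)\ge1/(2Q)$ and apply (5). The final error is at most $8Q\eta=\alpha$. The number of terms is $O(QJ2^r)=\tilde O(\alpha^{-2})$, and $Z=\tilde O(N)$.

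*Evaluating the extensions.* The multilinear extension of $x_i(\cdot)$ at $t$ is the probability that $x_i(j)=1$ when the bits $j_l$ are independent with means $t_l$. Tracking the distribution of the partial sum modulo $Q$ computes it in $O(rQ)$ operations.

Within a copy, the input $X_{x(j)}$ and the coefficient vector are affine in $x(j)$, so their extensions follow. The extension over the extra bits is a convex combination of $O(QJ)$ such values. The total cost is $\tilde O(N)$. $\square$

**Target (c).** Here $\rho^k\le\varepsilon/4$, so $|\phi^\mu_i(\bar f)-\phi^\mu_i(f)|\le\varepsilon/2$. Apply Lemma 4 with $\alpha=\varepsilon/2$.

**Target (b).** Here $\rho^k\le\sqrt\varepsilon/2$. Apply Lemma 4 with $\mu$ the point mass at $p$ and $\alpha=\frac12\sqrt{\varepsilon/(N+1)}$, and call the output $a$.

The quantity $\sqrt{\mathrm{err}(a)}$ is the $L_2(\mathcal B_p)$ distance from the predictor to the orthogonal projection of $f$ onto affine functions. Projection is a contraction, so
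$$\sqrt{\mathrm{err}(a)}\le\sqrt{N+1}\,\alpha+\rho^k\le\sqrt\varepsilon .$$
This completes the proof of Theorem 1. $\square$

## D Which Learners Are Analytic?

Consider training by the updates
$$\theta_{l+1}=\theta_l+\sum_i\alpha_{l,i}V(\theta_l,z_i),\qquad F(X)=o(\theta_{\mathrm{final}},u),$$
where $V$ is, for example, the negative gradient of a loss. The starting point is fixed, or is part of $u$. We allow two schedules, each of total step size at most $H$.

- *Incremental SGD* makes $E$ passes through the data in order, with step size $Hw_i/E$ on example $i$.
- *Minibatch SGD* makes a prescribed number of steps, with $\alpha_{l,i}=Hw_iz_i^{(l)}$. The $z_i^{(l)}$ are extra coordinates of the example that record its batches. They are nonnegative, sum to at most $1$ over $l$, and are ignored by $V$.

**Proposition 1.** *Let $V$ and $o$ be real-analytic, and let $\mathcal Z$ and $\mathcal U$ be compact. Suppose that the iterates on all inputs stay in a compact convex set $\Theta$. Then $F/K$ is $\kappa$-analytic for constants $K,\kappa$ that depend neither on the number of examples nor on the number of steps.*

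The iterates are automatically bounded if $V$ grows at most linearly in $\theta$. Networks built from tanh, GELU, SiLU and softmax are real-analytic. ReLU networks are not.

*Proof.* Conditions 1 and 2 of Definition 1 are immediate. By compactness, we can choose $r_0>0$ and $K\ge1$ with the following properties. The maps $V$ and $o$ extend holomorphically to arguments within $r_0$ of $\Theta$, $\mathcal Z$ and $\mathcal U$. There they are bounded by $K$ and are $K$-Lipschitz in each argument. All examples and contexts have norm at most $K$.

Let $t\in\mathbb C$ and $t'\in[0,1]$ satisfy $|t-t'|<r\le1$. Let $\Delta_l$ be the distance between the iterates on $tX$ and on $t'X$, and put $\alpha_l=\sum_i\alpha_{l,i}(X)$. Scaling the input by $t$ multiplies the step sizes by $t$ or $t^2$, and $|t^2-t'^2|\le3r$. While the iterates remain in the neighborhood,
$$\Delta_0\le Kr,\qquad \Delta_{l+1}\le(1+K\alpha_l)\Delta_l+4K^2r\alpha_l .$$
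Thus $\Delta_l\le r(K+4K^2H)e^{KH}$. Choose $r$ so that this is below $r_0$. By induction, $t\mapsto F(tX)$ is holomorphic and bounded by $K$ within distance $r$ of $[0,1]$.

Now put
$$a=e^{-2/r},\qquad \psi(s)=-\frac r2\ln\big(1-(1-a/2)s\big),\qquad \rho=\frac{1-a}{1-a/2}.$$
Then $\psi$ increases from $0$ to $1$ on $[0,\rho]$. On the unit disc, $|\operatorname{Im}\psi|<\pi r/4$, and $\operatorname{Re}\psi$ lies within $(r/2)\ln2$ of $[0,1]$. So $\psi$ maps the disc into the region above. Condition 3 follows, with $1\le\kappa\le2e^{2/r}$. $\square$

This bound on $\kappa$ is doubly exponential in $H$. Structured learners can do much better.

**Proposition 2.** *Let $z_i=(\chi_i,y_i)$, where $\chi_i$, $y_i$ and $u$ have Euclidean norm at most $1$, and let $\lambda\in(0,1]$. Let*
$$F(X)=u^\top\Big(\lambda I+\sum_iw_i\chi_i\chi_i^\top\Big)^{-1}\sum_iw_iy_i\chi_i$$
*be the ridge prediction. Then $\lambda F/32$ is $\kappa$-analytic with $\kappa=O(1/\lambda)$, in every dimension.*

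*Proof.* Conditions 1 and 2 are clear. We have $F(tX)=t^4u^\top(\lambda I+t^3C)^{-1}v$, where $0\preceq C\preceq I$ and $v$ has Euclidean norm at most $1$. Put
$$a=(\lambda/250)^{1/3},\qquad a'=\Big(\frac a{1+a}\Big)^3,\qquad \psi(s)=a\big(1-(1-a'/2)s\big)^{-1/3}-a .$$
This is a path with $\rho=(1-a')/(1-a'/2)$, so $\kappa\le2/a'=O(1/\lambda)$.

For $t=\psi(s)$ with $|s|<1$, we have $|t|\le2$ and $|\arg(t+a)|\le\pi/6$. If $|t|\le5a$, then $|t|^3\le\lambda/2$. Otherwise $|\arg t|\le\pi/6+\arcsin(1/5)\le\pi/4$. In both cases $|\lambda+t^3c|\ge\lambda/2$ for all $c\in[0,1]$. So the extension is holomorphic and bounded by $32/\lambda$. $\square$

## E Proof of the Lower Bounds

We prove Theorem 2. Throughout, we use the path $\psi(s)=s/\rho$. The cheating Prover behaves exactly as the honest Prover would for the learner $0$.

**Part 1.** We may assume that $n<d$. Let
$$F(X)=\rho^{n+1}(n+1)!\sum_{|I|=n+1}\ \prod_{i\in I}w_i .$$
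Then $|g_X(s)|\le(\sum_iw_i)^{n+1}\le1$, so $F$ is $\kappa$-analytic. It vanishes on inputs of length at most $n$, so the Verifier has the same view for $F$ as for $0$. Completeness and soundness then imply that some answer is accurate for both learners.

Since $N\ge(n+1)^2$, the value on the full dataset satisfies
$$f(\mathbf 1)=\rho^{n+1}\prod_{j\le n}(1-j/N)\ge\rho^{n+1}/2 .$$

- For target (a), we need $f(\mathbf 1)\le2\varepsilon$. This gives $n+1\ge\kappa\ln\frac1{4\varepsilon}\ge d-\kappa\ln8$.
- By symmetry, each Shapley value equals $f(\mathbf 1)/N$, and this must be at most $2\varepsilon$. So $n+1\ge d-\kappa\ln(16d^2)$.
- For target (b), the optimal intercept $p^{n+1}f(\mathbf 1)$ must be at most $2\sqrt\varepsilon$. So $n=\Omega(\log(1/\varepsilon))$.

**Parts 2 and 3.** Let $\mathcal Z=\{z\in\mathbb R_{\ge0}^N:\sum_lz_l\le1\}$, and let the real examples be the standard basis vectors. For a function $\varphi$ with $\varphi(0)=0$, define
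$$F_l(X)=\sum_iw_i\,\varphi(z_{i,l}),\qquad l\in[N].$$
Under $F_l$, every semivalue assigns $\varphi(1)/N$ to example $l$. In each case below this exceeds $2\varepsilon$.

We specify when an example *exposes* $l$, in such a way that a run of $F_l$ with no exposing example may return $0$. In the execution for the learner $0$, each $l$ must then be exposed with probability at least $1/3$. Otherwise soundness fails for $F_l$. So if one example exposes at most $B$ indices, the Verifier uses at least $N/(3B)$ examples in expectation.

- *Real examples only.* Take $\varphi(z)=z/e^2$ and $N=\Theta(1/\varepsilon)$. Each $F_l$ is $\kappa$-analytic. Only the $l$-th real example exposes $l$, so $B=1$.
- *Smooth learners.* Take a fixed $C^\infty$ function $\varphi$ that vanishes on $[0,1/2]$ and has $\varphi(1)=1$, and let $N=\Theta(1/\varepsilon)$. An example exposes $l$ if $z_l>1/2$. Again $B=1$.
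- *Limited precision.* Take $N=\lceil\varepsilon^{-1/2}\rceil$, $n=\lfloor\frac\kappa4\ln\frac1\varepsilon\rfloor$ and $\varphi(z)=\rho^{n+1}z^n$. Each $F_l$ is $\kappa$-analytic, and $\varphi(1)/N\ge\varepsilon^{3/4}/(2e)>2\varepsilon$. An example exposes $l$ if $z_l>2^{-b/n}$. With no such example, $F_l\le2^{-b}$. Hence $B\le2^{b/n}$. A budget of $\varepsilon^{-1/4}$ examples forces $2^{b/n}\ge\varepsilon^{-1/4}/3$, so $b=\Omega(\kappa\log^2(1/\varepsilon))$. $\square$

A polynomial gap remains between this precision bound and the one in Theorem 3.

## F Why Not Delegation of Computation?

General delegation protocols (Goldwasser et al., 2015), zero-knowledge systems for data valuation (Wang et al., 2026) and audits of training transcripts (Liu and Sharma, 2026) can also spare the Verifier a full retraining. They work with the inside of the computation, through a circuit for it or through commitments to its intermediate states.

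Algorithm 1 uses only the inputs and outputs of training, together with the path $\psi$. No model parameters are sent, and no cryptographic assumption is made. For a given $\kappa$ and normalization, its communication and its number of rounds depend on neither the size of the model nor the number of training steps.
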